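# RATE-OPTIMAL MULTI-TARGET DESIGN FROM THE MEAN AND VARIANCE OF A HÖLDER RESPONSE

Claude

*Autonomous unpublished manuscript*

When a simulator with a functional response has to match many flat targets, the mean and variance of a response curve determine its distance to every target. However, they omit much of what the curve reveals about nearby designs. This paper asks how many extra simulator runs it costs to keep only these two numbers. For responses in a Hölder ball of order $s>1$ on $[0,1]^d$ and squared error level $\varepsilon$, the worst-case cost with whole curves is of order $\varepsilon^{-d/(2s)}$. We attain the same order from the mean and variance alone, using a sparse grid followed by one adaptive batch. The constants depend on neither the number of targets nor the number of frequencies. With a single batch and at least $d+3$ frequencies, the exact order is $\varepsilon^{-d/(s+1)}$. If $s<d$, $(d-3)(s-3)>8$ and there are at least $d+4$ frequencies, no deterministic two-batch strategy starting from a regular grid or a typical Latin hypercube attains the optimal exponent. Only simulator runs are counted, not computing time.

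*Keywords and phrases:* Multi-target design, functional response, design of computer experiments, sparse grids, minimax rates.

## 1. Introduction

The cell-level design of a metamaterial asks for unit-cell geometries $x$ whose response curves $r(x)$ are close to constants $z_1,\dots,z_K$ over a working frequency band. Each curve comes from an expensive simulation, and $K$ may be in the thousands. Yang, Ji and Deng (2021) call this the Multi-Target Design (MTD) problem. Their method rests on the identity

$$d_k(x)=\|r(x)-z_k\mathbf 1\|^2=(E(x)-z_k)^2+V(x),\tag{1.1}$$

where $E(x)$ and $V(x)$ are the mean and variance of the curve over the band. They discard the curves, fit Gaussian processes to $E$ and $\log V$, and run Bayesian optimization from a Latin hypercube. Their convergence statement carries no rate.

By (1.1), nothing is lost in judging a design that has been simulated. Predicting other designs is another matter. Good designs lie where $V$ is almost zero, and there $\sqrt V$ may be no better than Lipschitz, however smooth $r$ is. If $r$ has smoothness $s$, standard interpolation bounds on a grid of mesh $h$ give the distances $\sqrt{d_k}$ to accuracy $h^s$ from the curves, but only to accuracy $h^{s/2}$ from the summaries. This suggests that summarizing might square the cost. To our knowledge, its true price has not been determined.

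The closest line of work is optimization of composite functions. Modeling a vector output often performs much better than modeling its distance to a target [Astudillo and Frazier (2019); Uhrenholt and Jensen (2019)], although scalar reductions remain attractive for functional outputs [Ranjan et al. (2016)]. Ye et al. (2026) prove that the vector output adds no predictive information if the outer map is bijective, or is affine under a separable Gaussian prior. They observe large gains when the outer map is a square. These works do not give the minimax cost of observing only a squared norm.

A second line is information-based complexity. The optimal error from $n$ ordinary function values is of order $n^{-s/d}$, and adaptivity does not improve it [Novak (1988); Bull (2011)]. Plaskota, Siedlecki and Woźniakowski (2020) study information consisting of absolute values of linear functionals. Przybyłek and Siedlecki (2026) show that one adaptive evaluation roughly halves the number of absolute values needed to identify a polynomial with rational coefficients up to sign. In our problem each observation hides a direction in a Hilbert space, so the response cannot be identified at all.

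In this paper we determine the price for Hölder responses of order $s>1$. The worst-case numbers of runs have the following orders. The first row is classical, and the one-batch entry of the second row assumes at least $d+3$ frequencies.

| Recorded output | One batch | Two or more batches |
|---|---|---|
| Whole curve | $\varepsilon^{-d/(2s)}$ | $\varepsilon^{-d/(2s)}$ |
| Mean and variance | $\varepsilon^{-d/(s+1)}$ | $\varepsilon^{-d/(2s)}$ |

For large $s$, summarizing nearly squares the cost of a one-shot experiment. A single adaptive step reduces the loss to a constant factor, in every dimension.

Section 2 formulates the problem, and Section 3 constructs the two-batch design. Section 4 gives lower bounds for alternative approaches, and Section 5 concludes. The proofs are in the Appendix.

## 2. Functional and summarized responses

**2.1. The response class.** Let $\Omega=[0,1]^d$, and let $|\cdot|$ be the maximum norm on $\mathbb R^d$. Let $H$ be the real $L^2$ space of the uniform probability distribution on the band, or on $M$ frequency points, in which case $\dim H=M$. The constant curve $\mathbf 1$ has norm one.

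Fix $s>1$ and put $m=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the largest of the suprema of the partial derivatives of $f$ of orders $0,\dots,m$ and the $(s-m)$-Hölder constants of those of order $m$. We assume that $r$ belongs to

$$\mathcal B=\{f:\Omega\to H:\ \|f\|_{C^s}\le1\}.$$

Then $E=\langle r,\mathbf 1\rangle$ and $V=\|u\|^2$, where the *centered part* $u=r-E\mathbf 1$ also belongs to $\mathcal B$.

Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $s$ and $d$. We write $\mathcal P_k$ for the real polynomials on $\mathbb R^d$ of degree at most $k$, and $D=\dim\mathcal P_{2m}$.

**2.2. Strategies and their cost.** An $L$-batch strategy chooses $L$ finite sets of designs in turn, each in the light of the earlier outputs. It then reports $\hat x_1,\dots,\hat x_K\in\Omega$. The case $L=\infty$ is fully sequential, and measurable randomization is allowed. The strategy *succeeds at level $\varepsilon$* if for every $r\in\mathcal B$, with probability at least $2/3$,

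$$\sqrt{d_k(\hat x_k)}\le\min_{x\in\Omega}\sqrt{d_k(x)}+\sqrt\varepsilon,\qquad k=1,\dots,K.\tag{2.1}$$

For an exactly attainable target, this is the admissibility condition $d_k(\hat x_k)\le\varepsilon$. The reported designs need not have been simulated. Checking them takes at most $K$ further runs.

Let $N_L^{\rm fun}(\varepsilon)$ be the smallest total budget of runs that permits success when each run returns $r(x)$. Let $N_L^{\rm sum}(\varepsilon)$ be the same quantity when each run returns only $(E(x),V(x))$.

## 3. A two-batch design

Fix a resolution $h\in\{1,\frac12,\frac14,\dots\}$. We aim at accuracy $Ch^s$ from $Ch^{-d}$ runs. Dyadic cubes are closed subsets of $\Omega$, with sides $\ell\in\{h,2h,\dots,1\}$.

**3.1. Pilot experiments on a sparse grid.** Put $\gamma=sd/(s+1)$, and let $c_2$ be the negative power of two fixed in Appendix B. The pilot design is

$$\mathcal X_1=\bigcup_{\ell\in\{h,2h,\dots,1\}}\ \bigcup_{\substack{j_1,\dots,j_d\in\mathbb N_0\\ 2^{j_1+\dots+j_d}\le(\ell/h)^\gamma}}\ \Omega\cap\prod_{i=1}^d\big(c_2\ell\,2^{-j_i}\mathbb Z\big).\tag{3.1}$$

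This is a sparse grid in the tradition of Smolyak (1963) and Griebel and Knapek (2000). Plumlee (2014) uses such designs in computer experiments for fast prediction. Their role here is to reach thin regions in which $V$ is small. Writing $\ell=2^kh$ and using $\gamma<d$, we get

$$\#\mathcal X_1\le Ch^{-d}\sum_{k\ge0}(1+k)^d2^{-k(d-\gamma)}\le Ch^{-d}.\tag{3.2}$$

**3.2. Ambiguous cubes.** Put $c_0=4^{-s}/2$ and $c_*=c_0(4D)^{-d}$. For a reference function $g\in\mathcal B$, let

$$\mathcal U(g)=\big\{u\in\mathcal B:\ \big|\|u\|^2-\|g\|^2\big|\le c_*h^{2s}\text{ on }\mathcal X_1\big\}.$$

A dyadic cube $Q$ of side $\ell$ is *ambiguous* if there are $x\in Q$ and $u\in\mathcal U(g)$ such that

$$\|g(x)\|\le\ell^s\quad\text{and}\quad\big|\|u(x)\|^2-\|g(x)\|^2\big|>c_0\ell^{2s}.\tag{3.3}$$

The main step of the paper, proved in Appendix B, is that large ambiguous cubes are rare. It requires no nondegeneracy of the zeros of $g$.

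**Proposition 1.** *For every $g\in\mathcal B$, the proportion of dyadic cubes of side $\ell$ that are ambiguous is at most $(h/\ell)^{(s-1/2)d/(s+1)}$.*

**3.3. Determining the second batch.** Once $V+\ell^{2s}$ is known up to a constant factor on a cube of side $\ell$, one more batch resolves that cube. Appendix C gives the construction.

**Proposition 2.** *For every $g\in\mathcal B$ and dyadic cube $Q$ of side $\ell\geq h$, there is a set $X(Q,g)\subset Q$ of at most $C(\ell/h)^{2sd/(s+1)}$ points with the following property. Suppose that $u_1,u_2\in\mathcal B$ satisfy*

$$\frac12\le\frac{\|u_i\|^2+\ell^{2s}}{\|g\|^2+\ell^{2s}}\le2\quad\text{on }Q,\qquad i=1,2,\tag{3.4}$$

*and that $\big|\|u_1\|^2-\|u_2\|^2\big|\le h^{2s}$ on $X(Q,g)$. Then $\big|\|u_1\|-\|u_2\|\big|\le Ch^s$ on $Q$.*

This exceeds the cube's share $(\ell/h)^d$ of the budget by the factor $(\ell/h)^{(s-1)d/(s+1)}$. Proposition 1 more than compensates for that factor.

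**3.4. The algorithm.** We allow arbitrary errors of size at most $h^s$ in the recorded means and $c_*h^{2s}/2$ in the recorded variances. A response in $\mathcal B$ is *compatible* with the data if its summaries agree with the records to within these tolerances. In particular, the true response is compatible.

> **Algorithm 1** Two-batch design from summarized responses
>
> **Input:** $h$ and $z_1,\dots,z_K$.
>
> **Pilot experiments.** Record $E$ and $V$ on $\mathcal X_1$. Let $g$ be the centered part of any compatible response.
>
> **Subdivision.** Start with $\Omega$. Retain a cube if it is ambiguous or has side $h$. Otherwise split it into its $2^d$ dyadic children and treat them likewise.
>
> **Second batch.** Record $E$ and $V$ on $X(Q,g)$ for all retained cubes $Q$.
>
> **Surrogate.** Choose any $\hat r\in\mathcal B$ compatible with both batches.
>
> **Return** a minimizer $\hat x_k$ of $\|\hat r(x)-z_k\mathbf 1\|$ for each $k$.

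The targets enter only in the last line, so new targets need no new experiments.

**3.5. Accuracy and cost.** The following guarantee is proved in Appendix D.

**Theorem 1.** *Let $s>1$, $d\ge1$ and $r\in\mathcal B$. With recording errors as above, Algorithm 1 uses at most $Ch^{-d}$ runs, and*

$$\sup_{x\in\Omega}\ \sup_{z\in\mathbb R}\ \Big|\,\|\hat r(x)-z\mathbf 1\|-\|r(x)-z\mathbf 1\|\,\Big|\le Ch^s.$$

The surrogate $\hat r$ may be far from $r$. Only its distances to the targets are accurate.

## 4. Alternative approaches

**4.1. Whole curves, more batches, or a single batch.** Neither whole curves nor further adaptation can improve the order in Theorem 1. Giving up the second batch, however, changes the exponent.

**Theorem 2.** *Let $s>1$, $d\geq1$ and $|z_1|\le1/2$, with the other targets arbitrary. For $0<\varepsilon\le c$:*

1. *$N_L^{\rm fun}(\varepsilon)\asymp\varepsilon^{-d/(2s)}$ for $1\le L\le\infty$;*
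2. *$N_L^{\rm sum}(\varepsilon)\asymp\varepsilon^{-d/(2s)}$ for $2\le L\le\infty$;*
3. *$N_1^{\rm sum}(\varepsilon)\asymp\varepsilon^{-d/(s+1)}$ if $\dim H\ge d+3$.*

The proof is in Appendix E. Part 1 is the classical benchmark and is included for completeness.

It matters that $V$ is the squared norm of a smooth map. If we knew only that $V$ is nonnegative and bounded in $C^s$, the argument for part 1, applied to a dip of depth $2\varepsilon$ in $V$, would force $c\,\varepsilon^{-d/s}$ runs.

**4.2. Space-filling pilot experiments.** Call a design *$h$-spread* if it has at most $h^{-d}$ points and, for every $\rho>0$, at most $h^{-2d}\rho^d$ ordered pairs of distinct points within distance $\rho$. A design whose points are at least $h_0\le1$ apart is $ch_0$-spread. This covers regular grids and maximin designs.

A random $n$-point Latin hypercube is $h$-spread for $h=(n\log n)^{-1/d}$, with probability tending to one. Indeed, two of its points have joint density at most $2^d$, so the expected number of pairs within distance $\rho$ is at most $4^dn^2\rho^d$. With probability tending to one there is no pair within $n^{-3}$. Markov's inequality at the $O(\log n)$ remaining dyadic scales gives the claim.

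**Theorem 3.** *Let $1<s<d$, $\dim H\ge d+4$ and $|z_1|\le1/2$. Consider deterministic two-batch strategies that observe $(E,V)$ exactly and succeed at levels $\varepsilon\to0$. If their pilots are $h$-spread with $h\geq\varepsilon^{1/(2s)+o(1)}$, their budgets are at least*

$$\varepsilon^{-d/(2s)-\omega+o(1)},\qquad\text{where}\quad\omega=\frac{(d-3)(s-3)-8}{2(s+1)(d+2s-1)}.$$

The proof is in Appendix F. When $\omega>0$, for example for $d=8$ and $s=5$, none of these pilots can replace (3.1). For a Latin hypercube this is a worst-case statement about the realized design, and the unfavorable response may depend on the draw. The theorem gives no obstruction for the four-parameter cells of Yang, Ji and Deng (2021).

## 5. Conclusions

On Hölder balls of order $s>1$, replacing response curves by their means and variances costs at most a constant factor in simulator runs, provided that the experiment may be adapted once. With enough frequencies and no adaptation, it costs a power of the error level.

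Propositions 1 and 2 apply to any smooth Hilbert-valued map. For a single target curve $Z$ with $\|Z\|\le1$, applying them to $(r-Z)/2$ shows that two batches of values of the loss $\|r-Z\|^2$ alone give accuracy $Ch^s$ in $\|r-Z\|$ from $Ch^{-d}$ runs.

These results concern information rather than computation. The constants are large, and we have not given efficient procedures for finding compatible responses or testing ambiguity. Whether a practical acquisition function attains the same rate remains open.

## APPENDIX

### Appendix A. Preliminaries

Let $T_yf$ be the Taylor polynomial of degree $m$ of $f\in\mathcal B$ at $y$. For a constant $C_T$,

$$\|f(x)-T_yf(x)\|\le C_T|x-y|^s,\qquad\|\partial_i(f-T_yf)(x)\|\le C_T|x-y|^{s-1}.\tag{A.1}$$

For $u,g\in\mathcal B$, put $W=\|u\|^2-\|g\|^2$ and $p_y=\|T_yu\|^2-\|T_yg\|^2$. Then $p_y\in\mathcal P_{2m}$ whatever the dimension of $H$, and $p_y(y)=W(y)$. By (A.1),

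$$|W(x)-p_y(x)|\le C\rho^s\big(\|u(x)\|+\|g(x)\|+\rho^s\big)\qquad\text{if }|x-y|\le\rho.\tag{A.2}$$

We use the classical Fekete–Auerbach construction, also known as a barycentric spanner [Awerbuch and Kleinberg (2008)].

**Lemma 1.** *Let $\mathcal G$ be a space of dimension $n\geq1$ of continuous real functions on a compact set $S$. There are nodes $\xi_1,\dots,\xi_n\in S$ and functions $\phi_1,\dots,\phi_n\in\mathcal G$ with $|\phi_\nu|\le1$ such that $f=\sum_\nu f(\xi_\nu)\phi_\nu$ for all $f\in\mathcal G$.*

*Proof.* Choose nodes that maximize the absolute determinant of a basis evaluated at the nodes, and apply Cramer's rule. ∎

A *semialgebraic family* is the collection of fibers of one semialgebraic set over a parameter space. We need three standard facts.

**(S1)** Sets defined from semialgebraic conditions by quantifying over real variables are semialgebraic. Their connected components are path connected. A semialgebraic set with finite fibers over $\mathbb R^k$ has dimension at most $k$ [Bochnak, Coste and Roy (1998), Chapter 2].

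**(S2)** The members of a semialgebraic family have a bounded number of components. One can select a point in each component of each member so that the pairs (parameter, selected point) form a semialgebraic set. Both statements follow from Hardt's triviality theorem [Bochnak, Coste and Roy (1998), Section 9.3].

**(S3)** If a member of a semialgebraic family has dimension at most $k$ and lies in a cube of side $R$, it can be covered by $C'(R/R')^k$ cubes of side $R'$ for every $0<R'\le R$. Here $C'$ depends only on the family [Yomdin and Comte (2004), Chapter 5].

All families below are parametrized by polynomial coefficients, points and radii, and depend only on $s$ and $d$. Applying (S3) to Taylor polynomials is Yomdin's method. The subdivision in Algorithm 1 is a stopping-time decomposition of the kind that Fefferman and Phong (1978) use for nonnegative functions.

### Appendix B. Proof of Proposition 1

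We move a point satisfying (3.3) onto a grid, one coordinate at a time, while keeping $|W|$ large. The final point cannot be a pilot point, so the walk must have been obstructed at many scales. Such obstructions are rare.

**Step 1: Stuck points.** Let $A\subset\Omega$, $\rho>0$ and $I\subsetneq\{1,\dots,d\}$. Given $\kappa>0$, call $y\in A$ *movable* for $(A,\rho,I)$ if for every $p\in\mathcal P_{2m}$ there are $y'\in A$ and $i\notin I$ with

$$|y'-y|\le\rho,\qquad y'_I=y_I,\qquad y'_i\in\kappa\rho\mathbb Z,\qquad|p(y')|\ge|p(y)|/D.\tag{A.3}$$

Otherwise call $y$ *stuck*.

**Lemma 2.** *There is a negative power of two $\kappa$, depending only on $s$ and $d$, for which the following hold.*

*(a) Let $A=\{x\in Q:F(x)\le0\}$, where $Q\subset\Omega$ is a box with sides at most $R$ and $F\in\mathcal P_{2m}$. If $\rho\le R'\le R$, the stuck points can be covered by $C(R/R')^{\#I}$ cubes of side $R'$.*

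*(b) If $A=\Omega$ and $\rho\le1$, no point is stuck.*

*Proof.* (a) By (S2), there is $b\geq1$ that bounds the number of components of every set

$$A(y,p)=\{x\in A:\ x_I=y_I,\ |x-y|\le\rho,\ |p(x)|\ge|p(y)|/D\}.$$

Choose $\kappa\le\min\{1/(bD),1/(16m^2)\}$. Let $\Sigma$ consist of those $y\in A$ for which, for some $p$, no coordinate projection of $A(y,p)$ contains a closed interval of length $\kappa\rho$. Such an interval contains a multiple of $\kappa\rho$, so every stuck point belongs to $\Sigma$. By (S1), the sets $\Sigma$ form a semialgebraic family.

We claim that every component of a slice $\Sigma\cap\{x_I=a\}$ has diameter at most $\rho$. Otherwise the slice contains a path of diameter exactly $\rho$. Along it, some coordinate $i\notin I$ ranges over an interval of length $\rho$. Choose $bD+1$ points on the path whose $i$th coordinates are spaced $\rho/(bD)$ apart.

Apply Lemma 1 to the restrictions of $\mathcal P_{2m}$ to these points, and remove the nodes, of which there are at most $D$. Repeat on the remaining points until $b$ groups have been removed. At least one point $y$ survives.

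For any $p\in\mathcal P_{2m}$, Lemma 1 shows that each removed group contains a point where $|p|\ge|p(y)|/D$. Together with $y$, this gives $b+1$ of the chosen points in $A(y,p)$. Two of them lie in the same component. Hence the $i$th projection of $A(y,p)$ contains a closed interval of length $\rho/(bD)\ge\kappa\rho$. Since $p$ was arbitrary, this contradicts $y\in\Sigma$ and proves the claim.

Use (S2) to select one point in each component of each slice. The selected points form a set $\Gamma\subset Q$ belonging to a fixed semialgebraic family, and $\dim\Gamma\le\#I$ by (S1). Every point of $\Sigma$ is within $\rho\le R'$ of $\Gamma$. Now (S3) gives (a).

(b) Choose $i\notin I$ and a segment in $\Omega$ of length $\rho$, parallel to the $i$th axis and containing $y$. Let $P$ be the maximum of $|p|$ on it. By Markov's polynomial inequality, $|\partial_ip|\le8m^2P/\rho$ on the segment. Some point $y'$ of the segment with $y_i'\in\kappa\rho\mathbb Z$ lies within $\kappa\rho$ of a maximizer. Thus $|p(y')|\ge P/2\ge|p(y)|/D$. ∎

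**Step 2: Scales and sublevel sets.** Put $C_1=1+2^sC_T$. Choose a large power of two $\lambda$ and a small power of two $c_1$ such that

$$\lambda^s\ge2C_1,\qquad\lambda^{1/(2s)}\ge dC_3,\qquad c_1\le1/d,\qquad C_2c_1^s\le c_*/(2D).\tag{A.4}$$

The constants $C_2$ and $C_3$ arise in Steps 3 and 4, and depend on neither $\lambda$ nor $c_1$. The constant in (3.1) is $c_2=\kappa c_1/\lambda$.

For a dyadic cube $Q$ with side $R$ and center $y_Q$, let $Q^*$ be the box of points of $\Omega$ within distance $R$ of $Q$. Define

$$A(Q)=\{x\in Q^*:\ \|T_{y_Q}g(x)\|^2\le C_1^2R^{2s}\}.$$

By (A.1),

$$\{x\in Q^*:\|g(x)\|\le R^s\}\subset A(Q)\subset\{x\in Q^*:\|g(x)\|\le2C_1R^s\}.\tag{A.5}$$

Fix $\ell$, and put $R_j=\lambda^j\ell$ and $\rho_j=c_1\lambda^{-j}\ell$. Thus $\rho_jR_j=c_1\ell^2$.

Let $Q_0$ be an ambiguous cube of side $\ell$, with $x$ and $u$ as in (3.3). For $j\ge1$ with $R_j<1$, let $Q_j$ be its dyadic ancestor of side $R_j$ and put $A_j=A(Q_j)$. For $R_j\ge1$, put $A_j=\Omega$. By (A.4) and (A.5),

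$$x\in A_1\subset A_2\subset\cdots,\qquad\|g\|\le2C_1R_j^s\ \text{ on }A_j.$$

**Step 3: The walk.** Let $W$ and $p_y$ be as in (A.2). Start at stage $j=1$ with $y=x$ and $I=\emptyset$, and apply the following rules until $I$ contains all coordinates.

- If $y$ is movable for $(A_j,\rho_j,I)$, use (A.3) with $p=p_y$, replace $y$ by $y'$, and add $i$ to $I$.
- If $y$ is stuck, pass to stage $j+1$.

By Lemma 2(b), the walk ends after finitely many stages. It makes exactly $d$ moves and stays in $Q_0^*$, because $d\rho_1\le\ell$.

Consider a move at stage $j$. We have $\|u(y')\|\le\|g(y')\|+|W(y')|^{1/2}$ and $\rho_j\le R_j$. Hence (A.2) gives

$$|W(y')-p_y(y')|\le C\rho_j^s\big(R_j^s+|W(y')|^{1/2}\big)\le C_2\rho_j^sR_j^s+|W(y')|.$$

Together with (A.3), this yields

$$2|W(y')|\ge|W(y)|/D-C_2c_1^s\ell^{2s}.$$

By (A.4), $|W(y')|\ge|W(y)|/(4D)$ whenever $|W(y)|\ge c_*\ell^{2s}$. Induction shows that $|W|>c_0(4D)^{-k}\ell^{2s}$ after $k\le d$ moves. At the final point $|W|>c_*h^{2s}$, so this point is not in $\mathcal X_1$.

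Suppose coordinate $i$ entered $I$ at stage $n_i$. The final point then lies in $\prod_i(c_2\ell\lambda^{-(n_i-1)}\mathbb Z)$. Let $\Lambda\ge1$ be the least integer with $\lambda^\Lambda>(\ell/h)^\gamma$. Comparison with (3.1) gives

$$\sum_{i=1}^d(n_i-1)\ge\Lambda.\tag{A.6}$$

**Step 4: Counting.** Let $e_j$ be the number of coordinates outside $I$ at the end of stage $j$. This sequence is nonincreasing, and its sum is the left side of (A.6). Let $J$ be the first index with $e_1+\dots+e_J\ge\Lambda$. Then $J\le\Lambda$ and $1\le e_j\le d$ for $j\le J$.

Each stage $j\le J$ ended at a stuck point in $Q_0^*$. Therefore $R_j<1$, and

$$Q_{j-1}^*\text{ contains a point stuck for }(A(Q_j),\rho_j,I)\text{ for some }I\text{ with }\#I=d-e_j.\tag{A.7}$$

With $g$ and $\ell$ fixed, this condition involves only $Q_{j-1}$, $Q_j$ and $e_j$. Apply Lemma 2(a) with $R=3R_j$ and $R'=R_{j-1}$. For given $Q_j$ and $e_j$, it shows that (A.7) holds for at most $C_3\lambda^{d-e_j}$ of the $\lambda^d$ subcubes $Q_{j-1}$, where $C_3\ge1$.

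For a fixed sequence $(e_1,\dots,e_J)$, the proportion of cubes $Q_0$ satisfying (A.7) for all $j\le J$ is therefore at most

$$C_3^J\lambda^{-(e_1+\dots+e_J)}\le(C_3/\lambda)^\Lambda.$$

There are at most $d^\Lambda$ such sequences, since each has length at most $\Lambda$ and none is a proper prefix of another. By (A.4), the proportion of ambiguous cubes is at most

$$(dC_3/\lambda)^\Lambda\le\lambda^{-\Lambda(1-1/(2s))}\le(h/\ell)^{\gamma(1-1/(2s))}=(h/\ell)^{(s-1/2)d/(s+1)}.\qquad∎$$

### Appendix C. Proof of Proposition 2

**Step 1: The design.** Let $y$ be the center of $Q$, and put

$$\eta=\ell^s,\qquad t=(h/\ell)^{2s/(s+1)},\qquad w=(\|T_yg\|^2+\eta^2)^{1/2}.$$

Then $t\le1$, $t^{s+1}\eta^2=h^{2s}$ and $t^s\eta\le h^s$.

Apply Lemma 1 on $Q$ to $\{p/w:p\in\mathcal P_m\}$, obtaining $\phi=(\phi_\nu)$. The graph

$$\big\{\big((x-y)/\ell,\ \phi(x)\big):x\in Q\big\}$$

has dimension $d$, lies in a cube of side 2, and belongs to a fixed semialgebraic family. By (S3), it is covered by $Ct^{-d}$ closed cubes of side $t$. Pulling these back, we cover $Q$ by at most $Ct^{-d}$ nonempty compact sets $S$. Each has diameter at most $t\ell$, and every $\phi_\nu$ varies by at most $t$ on it.

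On each $S$, take the nodes given by Lemma 1 for $\{p/w:p\in\mathcal P_{2m}\}$. Their union is $X(Q,g)$, which has the stated size.

**Step 2: The maps $u_i/w$ vary by at most $Ct$ on each $S$.** By (3.4) and (A.1), we have $\|u_i\|+\eta\asymp w$ and $\|T_yu_i\|\le Cw$ on $Q$. Write

$$\frac{u_i}{w}=\frac{T_yu_i}{w}+\frac{u_i-T_yu_i}{\eta}\cdot\frac\eta w.$$

The expansion in Lemma 1 extends to $H$-valued polynomials by taking inner products. Thus $T_yu_i/w$ and $\eta/w$ are combinations of the $\phi_\nu$ with bounded coefficients, and they vary by at most $Ct$ on $S$. By (A.1), the remaining factor $(u_i-T_yu_i)/\eta$ is bounded and has Lipschitz constant at most $C/\ell$ on $Q$. This proves the assertion.

**Step 3: The error.** Put $\sigma=\|u_1\|+\|u_2\|$, and define $W$ and $p_x$ as in (A.2) for the pair $u_1,u_2$. Fix $x\in S$ and let $\mu=\sigma(x)/w(x)+t$. By Step 2, $\sigma\le C\mu w$ on $S$. Also $t^s\eta\le t\eta\le\mu w$. Hence (A.2), with $\rho=t\ell$, gives

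$$|W-p_x|\le Ct^s\eta\,\mu w\quad\text{on }S.$$

At the nodes of $S$ we have $|W|\le t^{s+1}\eta^2\le t^s\eta\,\mu w$. Therefore $|p_x|/w\le Ct^s\eta\mu$ at the nodes, and by Lemma 1 throughout $S$.

Evaluating at $x$ and using $w\le C(\sigma+\eta)$, we obtain

$$|W(x)|\le Ct^s\eta\big(\sigma(x)+tw(x)\big)\le Ch^s\big(\sigma(x)+h^s\big).$$

If $\sigma(x)\le h^s$, the conclusion is immediate. Otherwise it follows on dividing by $\sigma(x)$. ∎

### Appendix D. Proof of Theorem 1

**Step 1: Cost.** The retained cubes of side $h$ need at most $Ch^{-d}$ runs. Those of side $\ell=2^kh>h$ are ambiguous. By Propositions 1 and 2, they need at most

$$C\ell^{-d}\,2^{-k(s-1/2)d/(s+1)}\,2^{2ksd/(s+1)}=Ch^{-d}\,2^{-kd/(2s+2)}$$

runs. Summing over $k$ and adding (3.2) gives $Ch^{-d}$.

**Step 2: The variance.** The centered parts of $r$ and $\hat r$ belong to $\mathcal U(g)$. We check that every $u\in\mathcal U(g)$ satisfies (3.4) on each retained cube $Q$. This is clear if $Q=\Omega$.

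Otherwise, let $Q$ have side $\ell<1$ and let $x\in Q$. Choose the least $\ell'\in\{2\ell,4\ell,\dots,1\}$ with $\|g(x)\|\le(\ell')^s$. Either $\ell'=2\ell$ or $\|g(x)\|>(\ell'/2)^s$. The ancestor of $Q$ of side $\ell'$ was split, so it is not ambiguous. Hence

$$\big|\|u(x)\|^2-\|g(x)\|^2\big|\le c_0(\ell')^{2s}\le\tfrac12\big(\|g(x)\|^2+\ell^{2s}\big),$$

which implies (3.4). Let $\hat E$ and $\hat V$ be the summaries of $\hat r$. Since $|\hat V-V|\le h^{2s}$ on the second batch, Proposition 2 gives $|\hat V^{1/2}-V^{1/2}|\le Ch^s$ on $\Omega$.

**Step 3: The mean.** The pilot contains the regular grid of mesh $c_2h$, on which $|\hat E-E|\le2h^s$. On each dyadic cube of side $h$, the function $\hat E-E$ is within $Ch^s$ of a polynomial in $\mathcal P_m$. The cube contains a tensor grid with $1/c_2+1\ge m+1$ points per axis. By equivalence of norms on $\mathcal P_m$ and scaling, $|\hat E-E|\le Ch^s$ throughout the cube.

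Finally, by (1.1), $\|r-z\mathbf 1\|$ is the Euclidean norm of $(E-z,V^{1/2})$. The triangle inequality completes the proof. ∎

### Appendix E. Proof of Theorem 2

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is supported in $(-1,1)^d$ and equals one on $[-3/4,3/4]^d$.

**Step 1: Upper bounds.** Estimating all the distances to within $\sqrt\varepsilon/2$ implies (2.1). Take a dyadic $h\asymp\varepsilon^{1/(2s)}$ small enough for this. Theorem 1 gives the upper bound in part 2. The regular-grid argument of Appendix D, Step 3, applied to $H$-valued functions, gives the one in part 1.

For part 3, use that grid together with $X(\Omega,0)$, and choose any compatible response. Condition (3.4) is automatic when $\ell=1$ and $g=0$. The cost is $Ch^{-2sd/(s+1)}\asymp\varepsilon^{-d/(s+1)}$.

**Step 2: Lower bounds in parts 1 and 2.** Put $\eta=2\sqrt\varepsilon$ and $\ell=C\eta^{1/s}$. For a large enough constant and small $\varepsilon$, the responses

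$$r_a(x)=\big[z_1+\eta-\eta\varphi((x-a)/\ell)\big]\mathbf 1,\qquad a\in\Omega,$$

belong to $\mathcal B$ and attain the first target exactly.

Run a strategy with budget $n$ on the constant response $(z_1+\eta)\mathbf 1$, and draw $a$ uniformly. With probability at least $1-(n+1)(2\ell)^d$, neither its queries nor $\hat x_1$ lie within $\ell$ of $a$. On this event it behaves identically on $r_a$ and fails. Hence $n\ge c\,\varepsilon^{-d/(2s)}$.

**Step 3: Hiding which of two zeros is real.** Let $y^\pm=(0,\dots,0,\pm1/2)\in\mathbb R^d$.

**Lemma 3.** *Let $0<t\le1/64$ and $\tau=t^{(s+1)/2}/2$. There are smooth maps $f_\pm:\mathbb R^d\to\mathbb R^{d+2}$ such that:*

*(a) $\|f_\pm\|_{C^s}\le C$, and $\|f_\pm\|=1$ outside $(-1,1)^d$;*

*(b) $\|f_+(y)\|=\|f_-(y)\|$ unless $y$ is within $8t$ of $y^+$ or $y^-$;*

*(c) $f_\pm(y^\pm)=0$, and $\|f_\pm(y)\|\ge\tau$ whenever $\pm y_d\le0$.*

*Proof.* Define $G:\mathbb R^d\to\mathbb R^{d+1}$ by

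$$G(y)=\big(\varphi(y)\,(y_1,\dots,y_{d-1},y_d^2-\tfrac14),\ 1-\varphi(y)\big).$$

If $\|G(y)\|\le2t$, then $\varphi(y)\ge1/2$ and $y$ is within $8t$ of $y^+$ or $y^-$.

Choose smooth $[0,1]$-valued functions $\chi_\pm$ and $\psi$, independent of $t$, as follows. The function $\chi_\pm$ equals one within $1/8$ of $y^\mp$ and vanishes beyond distance $1/4$ from it. The function $\psi$ on $\mathbb R^{d+1}$ vanishes for $\|v\|\le1$ and equals one for $\|v\|\ge2$. Put $\zeta(v)=\psi(v)/\|v\|^2$, extended by zero at the origin, and $\mu=\tau^2/t^2\le1/4$. Set

$$f_\pm=\Big(G\sqrt{1-\mu\chi_\pm^2\,\zeta(G/t)},\ \ \tau\chi_\pm\Big).$$

Then

$$\|f_\pm\|^2=\|G\|^2+\tau^2\chi_\pm^2\big(1-\psi(G/t)\big).$$

This gives (b), the second assertion of (a), and $f_\pm(y^\pm)=0$.

Suppose that $\pm y_d\le0$. If $\|G(y)\|\ge t$, then $\|f_\pm(y)\|\ge t\ge\tau$. Otherwise $y$ is within $8t$ of $y^\mp$, so $\chi_\pm(y)=1$ and $\psi(G(y)/t)=0$. This proves (c).

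Since $t\mu=t^s/4$, the first block of $f_\pm$ equals $G-\frac14t^s\Psi(G/t,\chi_\pm^2)$, where

$$\Psi(v,\beta)=\frac{\beta\zeta(v)\,v}{1+\sqrt{1-\mu\beta\zeta(v)}}.$$

The function $\Psi$ and each of its derivatives are bounded on $\mathbb R^{d+1}\times[0,1]$, uniformly in $\mu\le1/4$. So the derivatives of the correction term of order $k\le m+1$ are at most $Ct^{s-k}$. Using $k=m+1$ at distances below $t$, and $k=m$ at larger distances, bounds its $C^s$ norm. ∎

**Step 4: Lower bound in part 3.** Identify $\mathbb R^{d+2}$ isometrically with a subspace of $\mathbf 1^\perp$. For a small constant $c'$, the responses

$$r_{a,\pm}(x)=z_1\mathbf 1+c'f_\pm(4(x-a)),\qquad a\in[\tfrac14,\tfrac34]^d,$$

belong to $\mathcal B$, have $E\equiv z_1$, and attain the first target. Choose $t\asymp\varepsilon^{1/(s+1)}$ with $c'\tau>\sqrt\varepsilon$. By (c), no $\hat x_1$ satisfies (2.1) for both signs.

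Draw $a$ and the sign uniformly. By (b), a single batch of $n$ points distinguishes the signs with probability at most $Cnt^d$. The average success probability is therefore at most $1/2+Cnt^d$. Hence $n\ge ct^{-d}\asymp\varepsilon^{-d/(s+1)}$. ∎

### Appendix F. Proof of Theorem 3

A design remains $h$-spread when $h$ decreases, so we may assume that $h=\varepsilon^{1/(2s)+o(1)}$. For a small constant $\theta$, define $\ell$, $\eta$ and $\delta$ by

$$\ell^{d+2s-1}=\theta^{s+1}h^{d+s},\qquad\eta=\ell^s,\qquad\delta=\eta^2/(\theta h)^s.$$

Then $\ell^{d-1}\delta=\theta h^d$ and $\ell\to0$. The ratios $\ell/h$ and $\delta/\eta$ grow like positive powers of $1/h$.

Put $t=C'(\varepsilon/\eta^2)^{1/(s+1)}$, where the constant $C'$ is chosen below. Then $t\ell/h=(h/\ell)^{(s-1)/(s+1)}h^{o(1)}\to0$. We may thus assume that $\ell\le1/4$, $t\le1/64$ and $8t\ell\le\theta h$.

**Step 1: Choosing a location.** Draw $a$ uniformly from $[1/4,3/4]^d$. Call a pilot point $\xi$ *near* if $|\xi-a|<\ell$, and put $\rho_\xi=(\eta^2/|\xi_1-a_1|)^{1/s}$. Call $a$ *good* if:

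- (G1) every near $\xi$ has $|\xi_1-a_1|\ge\delta$, so that $\rho_\xi\le\theta h$;
- (G2) no near $\xi$ has another pilot point within $2\rho_\xi$;
- (G3) no pilot point is within $\theta h$ of $a+\ell y^+$ or $a+\ell y^-$.

Condition (G1) fails with probability at most $Ch^{-d}\ell^{d-1}\delta=C\theta$. Condition (G3) fails with probability at most $C\theta^d$.

Suppose that (G1) holds and (G2) fails. The offending pair is at a distance in $(\rho/2,\rho]$, where $\rho=2^{1-k}\theta h$ for some $k\geq0$. Its near point satisfies $|\xi_1-a_1|\le4^s\eta^2\rho^{-s}$. Since the pilot is $h$-spread and $d>s$, this event has probability at most

$$C\sum_\rho h^{-2d}\rho^d\cdot\ell^{d-1}\eta^2\rho^{-s}\le C\theta^{d+1}.$$

Fix $\theta$ so that $a$ is good with probability at least $1/2$.

**Step 2: Concealing the location from the pilot.** For good $a$, put $v_\pm(x)=\eta f_\pm((x-a)/\ell)$. By (G3) and Lemma 3(b), $\|v_+\|=\|v_-\|$ at every pilot point. For each near $\xi$, let $\beta_\xi$ be the root of smaller modulus of

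$$(\xi_1-a_1+\beta)^2=(\xi_1-a_1)^2+\eta^2-\|v_\pm(\xi)\|^2.$$

For small $\varepsilon$ the right side is positive, because $\|v_\pm\|\le C\eta$ and $\delta/\eta\to\infty$. Moreover, $|\beta_\xi|\le C\eta^2/|\xi_1-a_1|=C\rho_\xi^s$. Define

$$u_\pm(x)=\Big(x_1-a_1+\sum_{\xi\text{ near}}\beta_\xi\,\varphi\big((x-\xi)/\rho_\xi\big),\ \ v_\pm(x)\Big)\in\mathbb R^{d+3}.$$

By (G2), the bumps have disjoint supports, and each support contains only its own pilot point. Hence $\|u_\pm\|_{C^s}\le C$, and

$$\|u_\pm(\xi)\|^2=(\xi_1-a_1)^2+\eta^2\quad\text{at every pilot point }\xi.\tag{A.8}$$

Embed $\mathbb R^{d+3}$ isometrically in $\mathbf 1^\perp$. For a small constant $c'$, the responses $r_{a,\pm}=z_1\mathbf 1+c'u_\pm$ belong to $\mathcal B$.

**Step 3: The second batch.** By (G3) and $d\ge2$, we have $u_\pm(a+\ell y^\pm)=0$. Choose $C'$ so that $c'\eta\tau>\sqrt\varepsilon$. By Lemma 3(c), no reported design is correct for both signs.

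The summaries for the two signs agree except within $8t\ell$ of the points $a+\ell y^\pm$. For every good $a$, the second batch must therefore meet one of these two neighborhoods.

By (A.8), the second batch depends on a good $a$ only through $a_1$. By Fubini's theorem, there is a value of $a_1$ for which at least half of the values of $(a_2,\dots,a_d)$ are good. One query serves a set of these values of measure at most $C(t\ell)^{d-1}$. The batch thus contains at least

$$c\,(t\ell)^{-(d-1)}\asymp(\ell^{s-1}/\varepsilon)^{(d-1)/(s+1)}$$

points. Up to $o(1)$, the exponent of $1/\varepsilon$ in this bound is

$$\frac{d-1}{s+1}\left(1-\frac{(s-1)(d+s)}{2s(d+2s-1)}\right)=\frac d{2s}+\omega.\qquad∎$$
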